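# Heavy-Tailed Class Imbalance Separates AdamW from Large-Batch SGD on the Output Layer of Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments suggest that Adam outperforms SGD on language models because of heavy-tailed class imbalance, but the known proofs under Zipf's law use unigram or bigram models. We prove a separation for deep networks with trained features. We fix a smooth architecture whose last features are bounded and either nonnegative or subject to dropout. The number of classes $c$ grows, and the batch size $B$ lies between $c^{1+\delta}$ and $c^{2-\delta}$. We measure the loss that could be removed by refitting the softmax output layer, initialized at zero, within a polylogarithmic range. AdamW on all parameters makes this gap small in $\mathrm{polylog}(c)$ steps for every label distribution. With three constant step-sizes, so does SGD when the classes are balanced. When they follow Zipf's law and the frequent labels are noisy, SGD needs $c^{1-o(1)}/\sqrt B$ steps at every constant step-size, however the other layers are trained. No stability assumption is needed. If the output weights stay bounded, the same bound holds for Muon and a broad family of optimizers without per-class step-sizes, and it is tight for that family.

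## 1 Introduction

Adam (Kingma and Ba, 2015) and AdamW (Loshchilov and Hutter, 2019) train language models much faster than stochastic gradient descent (SGD). Kunstner et al. (2024) traced this difference to the labels. Under Zipf's law, rare tokens make up much of the data, and SGD barely reduces their loss. They reproduced the effect on transformers, CNNs and linear models, and created it on vision tasks by changing the class frequencies. Their theorem, however, concerns continuous-time dynamics on a linear model that one large gradient step would solve.

Later theory is sharper but keeps the features fixed. Kunstner and Bach (2025) and Benhaim et al. (2026) derive scaling laws for bigram models at a prescribed step-size. The latter list depth, limited width, momentum and stochasticity as open questions. On the unigram model, Yadav et al. (2025) prove that sign descent needs polylogarithmically many steps. Their lower bound for gradient descent is inversely proportional to the step-size, and they leave the advantage of Adam itself open. For general models, Lezane et al. (2026) compare continuous-time flows. Glentis et al. (2026) bound per-token gradient norms and show experimentally that frequent tokens limit the step-size of SGD. To our knowledge, no result separates the number of steps that Adam and tuned SGD need under class imbalance on a general deep network.

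The obstacle is the step-size. A large enough step would move the weights of the rare classes. With fixed features, such steps are usually dismissed as unstable. A trained network can react to them by changing its features, so this argument no longer applies.

### 1.1 Contributions

We ask: *can depth, feature learning or a large step-size rescue SGD from heavy-tailed class imbalance?*

Our results concern a fixed architecture with bounded last features and a softmax output layer, which we call the head. They are asymptotic in the number of classes $c$. Progress is measured by the suboptimality of the head for the current features. Under the assumptions of Section 2.1, and for $c^{1+\delta}\le B\le c^{2-\delta}$, the number of steps needed to reach a fixed accuracy is as follows.

| | Balanced classes | Zipf's law, noisy frequent labels |
|---|---|---|
| AdamW | $\mathrm{polylog}(c)$ | $\mathrm{polylog}(c)$ |
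| SGD, constant step-sizes | $\mathrm{polylog}(c)$ | $\ge c^{1-o(1)}/B^{1/2}$ |
| The same, with tuned momentum | $\mathrm{polylog}(c)$ | $\ge c^{1/2-o(1)}/B^{1/4}$ |

**SGD is slow at every constant step-size (Theorem 1).** This holds when the last features are nonnegative or pass through dropout. The other layers may be trained by any rule, even one that knows the data distribution.

**The gap comes from the imbalance (Theorems 2 and 3).** On smooth networks, AdamW is fast for all class frequencies. SGD, with separate step-sizes for the biases, the head and the other layers, is fast for uniform frequencies.

**Per-class step-sizes are necessary within a broad family of optimizers (Theorem 4).** If the head stays bounded, no schedule, clipping rule or Muon-type update of the head removes the polynomial dependence on $c$. Proposition 5 shows that the bound is tight for this family.

## 2 The gap on networks with trained features

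### 2.1 Setting

Samples $(x,y)$ have labels in $[c]$, with frequencies $\pi_k$. The network predicts

$$p(x)=\mathrm{softmax}(W\phi_\omega(x)),\qquad \phi_\omega(x)=(1,h_\omega(x))\in\mathbb R^d .$$

The head $W$ has rows $w_k=(b_k,\tilde w_k)$, where $b_k$ is the bias. The *body* $h_\omega$ contains all other layers. We write $\theta=(W,\omega)$ and $\mathcal L(\theta)=\mathbb E[-\log p_y(x)]$.

Each step uses $B$ fresh independent samples. Dropout masks are independent of the data and are treated as part of $x$. Unless stated otherwise, $W_0=0$ and $\|\omega_0\|_\infty\le\log c$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the Euclidean or operator norm. We let $c\to\infty$ with $d$, $\delta>0$ and the constants below fixed. "Polylog" means bounded by a fixed power of $\log c$.

**Assumption 1 (network).**

- **(a) Bounded features.** $\|\phi_\omega(x)\|\le R$ for all $\omega$ and $x$.
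- **(b) Smoothness.** The body has $O(c)$ parameters and is twice continuously differentiable in $\omega$. If $\|\omega\|_\infty\le S$, the first and second derivatives of $h_\omega(x)$ along directions of unit $\ell_\infty$ norm have norm at most $(2+S)^{C}$.
- **(c) Overlap.** Either $h_\omega(x)$ is entrywise nonnegative, or it is the output of a dropout layer that keeps each coordinate independently with probability $r\in(0,1)$.

Part (a) holds if the body ends with a normalization layer without learned gain or shift. Part (b) holds for transformers of fixed depth, width and context length, with GELU activations and a positive constant in the denominator of each normalization. Indeed, each input involves a bounded number of parameters, and each layer has polynomially bounded derivatives. The lower bounds do not use (b), and the upper bounds do not use (c).

**Assumption 2 (heavy-tailed, noisy labels).** The frequencies are $\pi_k=1/(kH_c)$, where $H_c=\sum_{j\le c}1/j$. There are $\nu>0$ and a set $\mathcal X_0$ of inputs, not depending on dropout masks, such that $\mathbb P(\mathcal X_0)\ge\nu$ and

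$$\mathbb P(y=k\mid x)\ge\nu\pi_k\qquad\text{for all }x\in\mathcal X_0\text{ and }k\le\log^3c .$$

In words, some fraction of the contexts can be followed by any of the most common tokens. The data is otherwise arbitrary.

To measure progress, fix $D=\log^A c$ for any constant $A\ge2$ and define

$$\mathrm{Gap}(\theta)=\mathcal L(W,\omega)-\inf\big\{\mathcal L(U,\omega):\ \|U\|_\infty\le D\ \text{ or }\ \|U-W\|_\infty\le D\big\}.$$

A small gap means that neither replacing the head by a bounded one nor adding a bounded correction helps much. In particular, the loss is at most the entropy of $\pi$ plus the gap. Conversely, the gap is a lower bound on the excess loss over the Bayes predictor. For scale, the initial loss is $\log c$.

### 2.2 SGD is slow on imbalanced classes

Let $g_{t,k}$ be the minibatch gradient with respect to $w_k$. SGD with momentum $\beta\in[0,1)$ updates the head by

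$$m_{t,k}=\beta m_{t-1,k}+g_{t,k},\qquad w_{t+1,k}=w_{t,k}-\eta_t\Gamma m_{t,k},\qquad \Gamma=\mathrm{Diag}(1,\gamma,\dots,\gamma),\tag{1}$$

with $m_{-1,k}=0$. Plain SGD has $\gamma=1$, and we allow any $\gamma\in[0,1]$. The step-sizes $\eta_t>0$ are fixed in advance. All hyperparameters may depend on $c$ and on the data distribution. The body is *trained arbitrarily* if $\omega_{t+1}$ is any, possibly random, function of the batches seen up to step $t$.

**Theorem 1.** *Suppose Assumptions 1(a), 1(c) and 2 hold and $B\ge c^\delta$. Train the head by (1) and the body arbitrarily for $T$ steps. Let $M=\min\{T,1/(1-\beta)\}$ and fix $a\in(0,1)$. With probability $1-o(1)$,*

$$\mathrm{Gap}(\theta_t)\ge\Big(\tfrac12(1-a)^2-o(1)\Big)\log c\qquad\text{for all }t\le T\tag{2}$$

*whenever one of the following holds.*

1. *$\kappa TM\sqrt B\le c^a$, where $\kappa=\max_t\eta_t/\min_t\eta_t$.*
2. *$TM\sqrt B\le c^a$, and $\mathcal L(\theta_t)\le D$ for all $t\le T$.*
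3. *$TM\le c^a$, the step-sizes are non-increasing, and $\|W_1\|_\infty\le D$. This case also allows exact gradients.*

Case 1 assumes nothing about the trajectory, and with $\kappa=1$ it gives the lower bounds in the table. Case 2 covers every schedule under which the loss does not blow up. Case 3 removes the dependence on the batch size.

### 2.3 AdamW is fast, and so is SGD on balanced classes

**Theorem 2.** *Suppose Assumptions 1(a) and 1(b) hold and $B\ge c^{1+\delta}$. The data distribution is arbitrary. Fix $\epsilon\in(0,1)$ and $0\le\beta_1\le\beta_2<1$. Run AdamW on all parameters, with denominator offset $\epsilon_0=c^{-2}$. For large $c$, there are a constant step-size, a weight decay and a horizon $T=\mathrm{polylog}(c)$ such that*

$$\frac1T\sum_{t<T}\mathbb E\,\mathrm{Gap}(\theta_t)\le\epsilon .$$

The slowness of SGD could still be due to the number of classes rather than their frequencies. The next result excludes this.

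**Theorem 3.** *Suppose Assumptions 1(a) and 1(b) hold, $B\ge c^{1+\delta}$, and $\min_k\pi_k\ge1/(c\log^2c)$. Fix $\epsilon\in(0,1)$ and initialize $b_k=\log(c\pi_k)$, $\tilde w_k=0$. Run SGD without momentum, with step-sizes $\eta/\pi_k$ for $b_k$, $\gamma\eta/\pi_k$ for $\tilde w_k$, and $\gamma\eta$ for $\omega$. There are $\eta,\gamma\in(0,1]$ and $T=\mathrm{polylog}(c)$ such that, with probability $1-o(1)$,*

$$\min_{t<T}\mathrm{Gap}(\theta_t)\le\epsilon\qquad\text{and}\qquad\max_{t\le T}\max_{k}\Big|\frac{\mathbb E_x\,p_k(x;\theta_t)}{\pi_k}-1\Big|\le\epsilon .$$

For uniform frequencies, this is method (1) with constant step-sizes and $W_0=0$. The same family of optimizers on the same network is therefore fast on balanced classes and slow under Assumption 2.

The second conclusion bounds the trace of the $k$th diagonal block of the Hessian by $(1+\epsilon)R^2\pi_k$, for every class and throughout the run. Kunstner et al. (2024) obtained a related dependence on $\pi_k$ by assuming that the model assigns samples to their classes.

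### 2.4 Which optimizers share the problem

Consider updates of the form

$$w_{t+1,k}=(1-\lambda_t)w_{t,k}-P_{t,k}m_{t,k},\qquad m_{t,k}=g_{t,k}+\sum_{s<t}\beta_{t,s}g_{s,k}.\tag{3}$$

Here $\lambda_t\in[0,1]$, and the coefficients $\beta_{t,s}$ are fixed in advance with $1+\sum_{s<t}|\beta_{t,s}|\le M$. The $d\times d$ matrices $P_{t,k}$ may depend on everything observed, including the current batch. Let

$$\Sigma_t=\mathbb E_x\big[\phi_{\omega_t}(x)\phi_{\omega_t}(x)^\top\mathbf 1[x\in\mathcal X_0]\big].$$

Step $t$ has *spread* at most $\rho\geq 1$ if one of the following holds.

- **(A)** $\|P_{t,k}\|\le\rho\,\sigma_{\min}(P_{t,j})$ for all $j,k$.
- **(B)** $P_{t,k}=s_{t,k}P_t$ with $s_{t,k}\in[1,\rho]$, and $\Sigma_t\succeq I/\mathrm{polylog}(c)$.

**Theorem 4.** *Suppose Assumptions 1(a) and 2 hold, $B\ge c^\delta$, and $\rho TM\sqrt B\le c^a$ for a fixed $a\in(0,1)$. Train the head by (3) and the body arbitrarily. With probability $1-o(1)$, if every step has spread at most $\rho$ and $\|W_t\|_\infty\le D$ for all $t\le T$, then (2) holds.*

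Normalized and globally clipped SGD satisfy (A) with $\rho=1$. Muon (Jordan et al., 2024), applied to $W$ with a fixed number of the standard Newton–Schulz steps, satisfies (A) with $\rho=O(1)$. This is because each such step multiplies on the right by a positive definite matrix of bounded condition number. Exact orthogonalization, and any other preconditioner acting only on the feature side, satisfies (B) with $\rho=1$ if the features are non-degenerate.

Adam satisfies (A) with $\rho=1+R/\epsilon_0$. To be fast with a bounded head, it therefore needs $\epsilon_0\le\sqrt B/c^{1-o(1)}$ when $B\le c^{2-\delta}$.

**Proposition 5.** *For $B\ge c^{1+\delta}$, there are data satisfying Assumption 2, a rule for choosing bounded features, and a method (3) with $M=\rho=1$ with the following property. With probability $1-o(1)$, it keeps $\|W_t\|_\infty\le D$ and reaches a gap of $o(1)$ in $(1+c/\sqrt B)\,\mathrm{polylog}(c)$ steps.*

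The factor $\sqrt B$ in Theorem 4 is thus optimal, and no polynomial bound of this generality holds for $B\ge c^2$.

## 3 An investigation of the output layer

### 3.1 All classes share one budget

The minibatch gradient is $g_k=\frac1B\sum_i(p_k(x_i)-\mathbf 1[y_i=k])\phi(x_i)$. As the probabilities sum to one,

$$\sum_{k=1}^c\|g_k\|\le2R\tag{4}$$

for any features. Moving most rows by a constant thus requires step-sizes that sum to about $c$. Under Zipf's law, rows that have not moved are costly.

**Lemma 6.** *Suppose Assumption 1(a) holds, $\pi_k=1/(kH_c)$, and $\sum_k\|w_k\|\le c^{a+o(1)}$ with $a\in(0,1)$. Then $\mathrm{Gap}(\theta)\ge(\frac12(1-a)^2-o(1))\log c$. Moreover, for $a'\in(a,1)$, the average loss on samples with $y>c^{a'}$ is at least $\log c-o(1)$.*

These samples form a fraction $1-a'+o(1)$ of the data, and their loss is no better than at initialization. This is the behavior seen in Figure 1 of Kunstner et al. (2024).

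### 3.2 The body cannot hide a large step

Label noise moves the frequent rows by about $\eta/\sqrt B$ per step, which suggests that $\eta\lesssim\sqrt B$. But the body sees the same batch, and could move its features to a direction in which this noise is invisible. We need a bound that holds in all relevant directions at once.

**Lemma 7.** *Suppose Assumptions 1(a) and 2 hold, $B\ge c^\delta$, and $\mu\ge1/\mathrm{polylog}(c)$. Let $J=\lceil\log^2c\rceil$ and $p_0=\nu\pi_{2J}$. Let $a_1,\dots,a_J\in\mathbb R^d$ be determined before batch $t$. For large $c$, with probability at least $1-c^{-2}$, every $v$ with $\|v\|\le1$ and $v^\top\Sigma_tv\ge\mu$ satisfies*

$$\max_{j\le J}\big|\langle a_j+g_{t,2j-1}-g_{t,2j},\,v\rangle\big|>\Delta:=\frac14\sqrt{\frac{p_0\mu}{dB}} .$$

*Proof idea.* After conditioning, the $J$ pairs of classes receive independent noise. If some direction hides all of it, Helly's theorem gives such a direction that is determined by only $d$ pairs. Each remaining pair then exposes it with probability at least one half.

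The vectors $a_j$ absorb the whole history, including the weights and the momentum. This is why we need no stability assumption. Appendix A proves both lemmas and Theorems 1 and 4.

### 3.3 Why the upper bounds barely depend on the number of classes

The cross-entropy is smooth in the $\ell_\infty$ norm uniformly in $c$, as used by Yadav et al. (2025) for the unigram model. This property survives composition with a smooth body. With small steps and $B\gg c$, AdamW is close to sign descent with weight decay. Following Xie and Li (2024), we analyze it as a Frank–Wolfe method (Appendix B).

Theorem 3 uses step-sizes far above the global smoothness limit. They are safe as long as no class is predicted much more often than it occurs. The biases correct such errors, while the other parameters perturb them at a relative speed $\gamma$. We show that the squared error grows only at rate $\gamma^2$, up to logarithmic factors. It is therefore still small at time $1/\gamma$, the scale on which the rest of the network trains (Appendix C).

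## 4 Discussion and limitations

**The role of noise.** The gap between Adam and gradient descent persists with full batches (Kunstner et al., 2023), as in case 3 of Theorem 1. We use noise only to exclude large step-sizes. Proposition 5 uses a body designed to help the head. For bodies trained by gradient methods, the true number of steps may be closer to $c$.

**Batch size.** The GPT-2 experiment of Kunstner et al. (2024) has $B\approx c^{1.2}$. We give no upper bound for $B<c$, and the observed gap shrinks with small batches (Srećković et al., 2025). Our results are asymptotic, and their constants are not informative at the size of current models.

**The head and the rest of the network.** The gap evaluates each run on its own features. We do not show that AdamW learns the best features. Our focus on the head agrees with the finding that adaptivity is especially important there (Zhao et al., 2025). Other causes also contribute to the advantage of Adam (Zhang et al., 2026).

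**Cases not covered.** We do not treat tied embeddings, unbounded features, or preconditioners that accumulate statistics across classes, such as two-sided Shampoo. Theorem 1 also leaves open schedules that combine very large loss spikes with a very wide range of step-sizes.

## 5 Conclusion

On smooth networks with bounded, overlapping features and large batches, noisy Zipfian labels force SGD with constant step-sizes to spend polynomially many steps on the output layer. AdamW needs only polylogarithmically many, as does SGD on balanced classes. In this setting, neither the body nor the size of the step can remove the difficulty identified by Kunstner et al. (2024).

---

# Supplementary Material

Throughout, $c$ is large, and $C$ denotes a constant independent of $c$ that may change from line to line.

## A Lower bounds

### A.1 Proof of Lemma 6

Choose $K=c^{a+o(1)}$ with $K\ge\max\{1,R\sum_k\|w_k\|\}$. The set $Q=\{k:R\|w_k\|\le1\}$ omits at most $K\le c/2$ classes. The logits of classes in $Q$ lie in $[-1,1]$, so

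$$p_k(x)\le u:=2e^2/c\qquad\text{for all }x\text{ and all }k\in Q .$$

We take a step of iterative scaling (Della Pietra et al., 1997). For each $k\in Q$ with $\pi_k>u$, increase $b_k$ by $\tau_k=\log(\pi_k/u)\le D$. Set $\tau_k=0$ for the other classes. The loss changes by

$$\mathbb E\log\Big(1+\sum_kp_k(x)(e^{\tau_k}-1)\Big)-\sum_k\pi_k\tau_k\le-\sum_{k\in Q}\psi(\pi_k),$$

where $\psi(s)=s\log(s/u)-s+u$ for $s>u$, and $\psi(s)=0$ otherwise. As $\psi$ is nonnegative and non-decreasing, the sum is smallest when $Q$ omits the most frequent classes. With $N=1/(uH_c)=c^{1-o(1)}$,

$$\mathrm{Gap}(\theta)\ge\sum_{K<k\le N}\frac{\log(N/k)-1}{kH_c}=\frac{\log^2(N/K)}{2H_c}-O(1).$$

This proves the first claim.

For the second, Jensen's inequality shows that the log-sum-exp of the logits is at least $\log c-K/c$. Hence $-\log p_k(x)\ge\log c-K/c-R\|w_k\|$. The classes $k>c^{a'}$ have total frequency $1-a'+o(1)$, and $\sum_{k>c^{a'}}\pi_kR\|w_k\|\le c^{-a'}K=o(1)$. ∎

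### A.2 Proof of Lemma 7

Condition on the past and drop the index $t$. Write $Z_j=a_j+g_{2j-1}-g_{2j}$.

**Independent noise for each pair.** We generate each sample as follows. Draw $x$. If $x\in\mathcal X_0$, give the sample type $j$ with probability $2p_0$ for each $j\in[J]$. In all other cases give it type $0$. A sample of type $j\ge1$ receives label $2j-1$ or $2j$ by a fair coin. A sample of type $0$ receives a label from the remaining conditional distribution. This is possible because $\mathbb P(k\mid x)\ge p_0$ on $\mathcal X_0$ for $k\le2J$.

Let $I_j$ be the set of samples of type $j$, and let $\hat\Sigma_j=\frac1B\sum_{i\in I_j}\phi(x_i)\phi(x_i)^\top$. This matrix has mean $2p_0\Sigma$. Since $B\ge c^\delta$ and $p_0\mu\ge1/\mathrm{polylog}(c)$, Hoeffding's inequality on each entry gives

$$\|\hat\Sigma_j-2p_0\Sigma\|\le p_0\mu/d\qquad\text{for all }j\le J\tag{5}$$

with probability $1-o(c^{-2})$. Condition on the inputs, the types and the labels of type $0$, and assume (5). Then

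$$Z_j=a_j'-\frac1B\sum_{i\in I_j}\xi_i\phi(x_i),$$

where the $a_j'$ are fixed and the $\xi_i$ are independent uniform signs. In particular, $Z_1,\dots,Z_J$ are independent.

**A fixed direction.** For $l\in[d]$, define the compact convex set

$$\mathcal C_l=\big\{v:\|v\|\le1,\ (\Sigma^{1/2}v)_l\ge\sqrt{\mu/d}\big\}.$$

Up to sign, every $v$ in the lemma belongs to some $\mathcal C_l$. For $v\in\mathcal C_l$, (5) gives $v^\top\hat\Sigma_jv\ge p_0\mu/d$. Thus $\langle Z_j,v\rangle$ has standard deviation at least $4\Delta$, and its independent summands are bounded by $R/B$. By the Berry–Esseen theorem, its distribution function is within $CR/(B\Delta)=o(1)$ of that of a Gaussian with the same mean and variance. Therefore

$$\mathbb P\big(|\langle Z_j,v\rangle|\le\Delta\big)\le\frac{1}{2\sqrt{2\pi}}+o(1)\le\frac12 .\tag{6}$$

**All directions.** We use the support-constraint argument of Calafiore and Campi (2006). Fix $l$ and let $A_j=\{v:|\langle Z_j,v\rangle|\le\Delta\}$. For $S\subseteq[J]$, let $v_S$ be the unique point of least norm in $\mathcal C_l\cap\bigcap_{j\in S}A_j$, if this set is nonempty.

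Suppose $v^*=v_{[J]}$ exists. The convex sets $A_1,\dots,A_J$ and $\mathcal C_l\cap\{\|v\|<\|v^*\|\}$ have empty intersection. By Helly's theorem, so do at most $d+1$ of them. These must include the last set, because every $A_j$ contains $v^*$. Hence $v^*=v_S$ for some $S$ with $|S|\le d$.

For a fixed $S$, the point $v_S$ depends only on $(Z_j)_{j\in S}$. By independence and (6), it exists and lies in all the other $A_j$ with probability at most $2^{d-J}$. A union bound over $l$ and $S$ gives failure probability at most $d(J+1)^d2^{d-J}=o(c^{-2})$. ∎

### A.3 Proof of Theorem 1

**The new features overlap the old ones.** Fix $t$ and any input $x'$. Set $v=\Gamma\phi_{\omega_{t+1}}(x')/R$, so that $\|v\|\le1$. We claim that $v^\top\Sigma_tv\ge\mu$ for a constant $\mu>0$.

For nonnegative features, $\langle\phi_{\omega_t}(x),v\rangle\ge1/R$ for all $x$, and we take $\mu=\nu/R^2$.

For dropout, fix everything in $x$ except the last mask. Then $R\langle\phi_{\omega_t}(x),v\rangle=1+\sum_l\xi_l\alpha_l$, with fixed $\alpha_l$ and independent Bernoulli$(r)$ variables $\xi_l$. Let $s=r\sum_l\alpha_l$. By Cauchy–Schwarz, the second moment is at least

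$$(1+s)^2+\frac{1-r}{rd}s^2\ge\frac{1-r}{4d},$$

as one sees by separating $|s|\le1/2$ from $|s|>1/2$. We take $\mu=\nu(1-r)/(4dR^2)$.

**A large step gives a large loss.** By (1), the $k$th logit of $x'$ at time $t+1$ is

$$z_k=-R\Big\langle\sum_{s\le t}\eta_sm_{s,k},\,v\Big\rangle .$$

Hence $z_{2j-1}-z_{2j}=-R\eta_t\langle a_j+g_{t,2j-1}-g_{t,2j},v\rangle$, where $a_j$ is determined before batch $t$ and does not depend on $x'$.

Since $T\le c$, the event of Lemma 7 holds at all steps with probability at least $1-1/c$. On this event, for every $x'$, two of the first $2J$ logits differ by at least $R\eta_t\Delta$. The class $k$ with the smaller logit has $-\log p_k(x')\ge R\eta_t\Delta$. If $x'\in\mathcal X_0$, this class is the label with probability at least $p_0$. So $\mathcal L(\theta_{t+1})\ge\nu p_0R\eta_t\Delta$. As $p_0$ is of order $\log^{-3}c$,

$$\eta_t\le\sqrt B\,(\log^5c)\,\mathcal L(\theta_{t+1})\qquad\text{for all }t<T.\tag{7}$$

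**Small steps give a small head.** By (4),

$$\sum_k\|w_{t,k}\|\le2RM\sum_{s<t}\eta_s .\tag{8}$$

By Lemma 6, (2) holds at time $t$ if the right side is at most $c^{a+o(1)}$. This includes $t=0$.

In case 1, fix $t\ge1$. If $\mathcal L(\theta_t)\ge2\log c$, comparing with $U=0$ gives $\mathrm{Gap}(\theta_t)\ge\log c$. Otherwise (7) gives $\eta_s\le\kappa\eta_{t-1}\le2\kappa\sqrt B\log^6c$ for all $s$, so (8) is at most $c^{a+o(1)}$.

In case 2, (7) gives $\eta_s\le D\sqrt B\log^5c$ for all $s$, with the same conclusion.

In case 3, the bias of class 1 after the first step is $\eta_0(\hat\pi_1-1/c)$, where $\hat\pi_1$ is its frequency in the batch. With probability $1-o(1)$ we have $\hat\pi_1\ge\pi_1/2$. Then $\eta_s\le\eta_0\le CD\log c$, and (8) is again at most $c^{a+o(1)}$. ∎

### A.4 Proof of Theorem 4

Apply Lemma 7 at every step, choosing $a_j$ so that $a_j+g_{t,2j-1}-g_{t,2j}=m_{t,2j-1}-m_{t,2j}$. Take $\mu$ to be the smaller of $\nu$ and the eigenvalue bound in (B). The bound on the weights gives $\|P_{t,k}m_{t,k}\|\le2\sqrt dD$ for all $k$.

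Under (A), let $v$ be the first basis vector. It satisfies $v^\top\Sigma_tv=\mathbb P(\mathcal X_0)\ge\mu$. Some class $j$ then has $\|m_{t,j}\|\ge\Delta/2$, so $\sigma_{\min}(P_{t,j})\le4\sqrt dD/\Delta$.

Under (B), let $v$ be a top right singular vector of $P_t$. It may depend on the batch, which Lemma 7 allows. Some $j$ has $|\langle m_{t,j},v\rangle|\ge\Delta/2$. Hence $\|P_t\|\Delta/2\le\|P_tm_{t,j}\|\le2\sqrt dD$.

In both cases $\max_k\|P_{t,k}\|\le\rho\sqrt B\,\mathrm{polylog}(c)$. By (3) and (4),

$$\sum_k\|w_{t,k}\|\le\rho TM\sqrt B\,\mathrm{polylog}(c)\le c^{a+o(1)},$$

and Lemma 6 applies. ∎

## B Convergence of AdamW

**Lemma 8.** *Under Assumptions 1(a) and 1(b), there is a polynomial $\Lambda(S)$, independent of $c$, such that on $\|\theta\|_\infty\le S$ the loss $\ell=-\log p_k(x)$ of any input and class satisfies*

$$\|\nabla\ell\|_1\le\Lambda(S),\qquad|\nabla^2\ell[u,u']|\le\Lambda(S)\|u\|_\infty\|u'\|_\infty .$$

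*Proof.* Along directions of unit $\ell_\infty$ norm, the first two derivatives of each logit $\langle w_j,\phi_\omega(x)\rangle$ are bounded by a polynomial in $S$. The gradient of $\ell$ in the logits has $\ell_1$ norm at most 2. Its Hessian in the logits is the covariance under $p(x)$, which is bounded by the product of the $\ell_\infty$ norms of its arguments. The chain rule concludes. ∎

### Proof of Theorem 2

Let $g_t$ be the minibatch gradient in all parameters, and let $G_t=\nabla\mathcal L(\theta_t)$. With $m_{-1}=v_{-1}=0$ and coordinatewise operations, AdamW is

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$

$$u_t=\frac{\hat m_t}{\sqrt{\hat v_t}+\epsilon_0},\qquad\theta_{t+1}=(1-\eta\lambda)\theta_t-\eta u_t,$$

where $\hat m_t=m_t/(1-\beta_1^{t+1})$ and $\hat v_t=v_t/(1-\beta_2^{t+1})$. Take $\lambda=\epsilon/(4D\log c)$ and $\eta\le1$.

We have $\hat m_t=\sum_s\alpha_sg_s$ and $\hat v_t=\sum_s\alpha_s'g_s^2$ for probability weights that satisfy

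$$\alpha_s\le\beta_1^{t-s},\qquad(1-\beta_2)\beta_2^{t-s}\le\alpha'_s\le\beta_2^{t-s}.$$

Jensen's inequality gives $\|u_t\|_\infty\le(1-\beta_2)^{-1/2}$. Hence $\|\theta_t\|_\infty\le C/\lambda$ and $\|\theta_{t+1}-\theta_t\|_\infty\le C\eta$. Lemma 8 applies with a polylogarithmic $\Lambda\ge1$ that does not depend on $\eta$.

**Step 1: the iterates nearly stay in the box of radius $1/\lambda$.** This step follows Xie and Li (2024). Fix a coordinate. Set $g_s=v_s=0$ for $s<0$, and let $V_s=v_s+\epsilon_0^2$. Then $g_s^2+\epsilon_0^2=(V_s-\beta_2V_{s-1})/(1-\beta_2)$ for all $s$, so

$$m_t^2\le(1-\beta_1)\sum_{i\ge0}\beta_1^i(g_{t-i}^2+\epsilon_0^2)=V_t+\sum_{i\ge1}\kappa_i(V_t-V_{t-i}),$$

where $\kappa_i=(1-\beta_1)(\beta_2-\beta_1)\beta_1^{i-1}/(1-\beta_2)\ge0$. We also have

$$(1-\beta_1^{t+1})|u_t|\le|m_t|/\sqrt{V_t}\le\tfrac12(1+m_t^2/V_t).$$

Using $1-s\le-\log s$, we obtain

$$|u_t|\le1+C\beta_1^{t+1}+\frac12\sum_{i\ge1}\kappa_i\log\frac{V_t}{V_{t-i}} .$$

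Over any interval of times, the $i$th logarithm telescopes to at most $i\log(1+\Lambda^2/\epsilon_0^2)$. So $\sum_t(|u_t|-1)\le C\log c$ over any interval. Unrolling the update and summing by parts gives, in each coordinate,

$$|\theta_t|\le\frac1\lambda+\eta\sum_{s<t}(1-\eta\lambda)^{t-1-s}(|u_s|-1)\le\frac1\lambda+C\eta\log c .\tag{9}$$

**Step 2: the update is as good as the sign of the gradient.** In each coordinate,

$$\big|G_tu_t-|G_t|\big|=\big||G_t|u_t-G_t\big|\le|u_t|\Big(\big||G_t|-\sqrt{\hat v_t}\big|+\epsilon_0\Big)+|\hat m_t-G_t| .$$

By the triangle inequality in weighted $\ell_2$ and $\ell_1$, both differences on the right are at most $\sum_{s\le t}\beta_2^{(t-s)/2}|g_s-G_t|$.

There are $O(c)$ coordinates, and each sample gradient has Euclidean norm at most $\Lambda$. Therefore $\mathbb E\|g_s-G_s\|_1\le C\Lambda\sqrt{c/B}$. Lemma 8 gives $\|G_s-G_t\|_1\le C\Lambda\eta(t-s)$. Summing,

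$$\mathbb E\langle G_t,u_t\rangle\ge\mathbb E\|G_t\|_1-C\Lambda\big(\eta+c^{-\delta/2}+c^{-1}\big).$$

By smoothness, $\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\eta\langle G_t,u_t+\lambda\theta_t\rangle+C\Lambda\eta^2$. Since $\mathcal L(\theta_0)=\log c$ and $\mathcal L\ge0$,

$$\frac1T\sum_{t<T}\mathbb E\Big[\frac{\|G_t\|_1}\lambda+\langle G_t,\theta_t\rangle\Big]\le\frac{\log c}{\lambda\eta T}+\frac{C\Lambda}\lambda\big(\eta+c^{-\delta/2}+c^{-1}\big).\tag{10}$$

**Step 3: from stationarity to the gap.** The bracket in (10) is a sum over coordinates. By (9), the coordinates of the body contribute at least $-C\Lambda\eta\log c$. Let $F_t$ be the contribution of the head. Convexity in $W$ gives

$$\mathcal L(W_t,\omega_t)-\mathcal L(U',\omega_t)\le F_t\qquad\text{whenever }\|U'\|_\infty\le1/\lambda .$$

By (9), any $U$ in the definition of the gap has $\|U\|_\infty\le1/\lambda+2D$. Then $U'=(1-2D\lambda)U$ satisfies $\|U'\|_\infty\le1/\lambda$. By convexity,

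$$\mathcal L(U',\omega_t)\le\mathcal L(U,\omega_t)+2D\lambda\log c=\mathcal L(U,\omega_t)+\epsilon/2 .$$

So $\mathrm{Gap}(\theta_t)\le F_t+\epsilon/2$. Choosing $1/\eta$, and then $T$, as large enough powers of $\log c$ makes the average of $\mathbb EF_t$ at most $\epsilon/2$. ∎

## C Convergence of SGD with balanced or rescaled classes

This section proves Theorem 3. Step-sizes that depend on token frequencies were studied for embeddings by Li et al. (2022). Controlling a maximum through an $L^q$ energy is a classical technique for parabolic equations (Alikakos, 1979).

We choose $S\ge\log^2c$, then $1/\gamma$, then $1/\eta$, as large enough integer powers of $\lceil\log c\rceil$. Set $T=S/(\gamma\eta)$. Let $e_k=\mathbb E_xp_k(x)/\pi_k-1$, so that $\partial_{b_k}\mathcal L=\pi_ke_k$. The expected update is $\eta V(\theta)$, where

$$V_{b_k}=-e_k,\qquad V_{\tilde w_k}=-\gamma\nabla_{\tilde w_k}\mathcal L/\pi_k,\qquad V_\omega=-\gamma\nabla_\omega\mathcal L .$$

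Initially $e=0$. Let $\tau$ be the first time at which $\|e\|_\infty>1$ or $\|\omega\|_\infty>S$. Steps 1 to 3 concern the updates at times $t<\min\{\tau,T\}$, and show that $\tau>T$.

**Step 1: sampling and discretization errors.** Each coordinate of the sample gradient in $w_k$ is bounded by $R$. Its second moment is at most $R^2(\mathbb E_xp_k+\pi_k)\le3R^2\pi_k$. By Bernstein's inequality and a union bound, with probability $1-o(1)$ all minibatch errors in these coordinates are at most $c^{-\delta/3}\pi_k$.

We have $\|V_{\tilde w_k}\|\le3R\gamma$, so $\|\tilde w_k\|\le4RS$. Similarly $|b_k|\le\log c+2S/\gamma$. The iterates therefore stay in a box of polylogarithmic radius that does not depend on $\eta$. Lemma 8 and Hoeffding's inequality then bound the minibatch errors of the body by $c^{-\delta/3}$, again with probability $1-o(1)$. As $c^{-\delta/3}\le\eta$,

$$\|\theta_{t+1}-\theta_t-\eta V(\theta_t)\|_\infty\le\eta^2 .\tag{11}$$

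Write a dot for the derivative along $V$. The logits satisfy

$$\dot z_k(x)=-e_k+\zeta_k(x),\qquad\zeta_k(x)=\langle V_{\tilde w_k},h_\omega(x)\rangle+\langle\tilde w_k,\dot h_\omega(x)\rangle .$$

Assumption 1(b) and the bounds on $\tilde w_k$ and $\omega$ give $\|V_\omega\|_\infty\le\gamma\Lambda_1$ and $|\zeta_k(x)|\le\gamma\Lambda_1$. Here $\Lambda_1$ is a polynomial in $S$ and does not depend on $\gamma$ or $\eta$.

Below, $\Lambda_2$ denotes polylogarithmic quantities that may depend on $S$ and $\gamma$, but not on $\eta$. By Lemma 8, the first two derivatives of $p_k(x)$ are bounded by $\Lambda_2p_k(x)$. Since $\mathbb E_xp_k\le2\pi_k$, Taylor's theorem and (11) give, uniformly in $k$,

$$|e_{t+1,k}-e_{t,k}-\eta\dot e_{t,k}|\le\eta^2\Lambda_2,\qquad|\dot e_{t,k}|\le\Lambda_2 .\tag{12}$$

**Step 2: every class stays calibrated.** Let $q=2\lceil\log c\rceil$ and $\|e\|_q=(\sum_k\pi_ke_k^q)^{1/q}$. Differentiating the softmax gives

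$$\sum_k\pi_ke_k^{q-1}\dot e_k=\frac12\,\mathbb E_x\sum_{j,k}p_jp_k\,(e_j^{q-1}-e_k^{q-1})(\dot z_j-\dot z_k).$$

As $q$ is even, $e_j^{q-1}-e_k^{q-1}=A_{jk}(e_j-e_k)$ with $0\le A_{jk}\le q(e_j^{q-2}+e_k^{q-2})$. Completing the square,

$$(e_j-e_k)(\dot z_j-\dot z_k)=-(e_j-e_k)^2+(e_j-e_k)(\zeta_j-\zeta_k)\le\gamma^2\Lambda_1^2 .$$

Using $\mathbb E_xp_k\le2\pi_k$ and Jensen's inequality,

$$\sum_k\pi_ke_k^{q-1}\dot e_k\le2q\gamma^2\Lambda_1^2\sum_k\pi_ke_k^{q-2}\le2q\gamma^2\Lambda_1^2\|e\|_q^{q-2}.$$

The squared $q$-norm satisfies the standard smoothness inequality

$$\|e+f\|_q^2\le\|e\|_q^2+2\|e\|_q^{2-q}\sum_k\pi_ke_k^{q-1}f_k+(q-1)\|f\|_q^2,$$

where the middle term is zero if $e=0$. With (12), each step therefore increases $\|e\|_q^2$ by at most $4q\eta\gamma^2\Lambda_1^2+\eta^2\Lambda_2$. For $t\le\min\{\tau,T\}$,

$$\|e_t\|_q^2\le4q\gamma\Lambda_1^2S+\eta\Lambda_2S/\gamma\le\epsilon^2/4,$$

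by the choice of $\gamma$ and then $\eta$. Since $(\min_k\pi_k)^{-1/q}\le2$, we get $\|e_t\|_\infty\le\epsilon$.

**Step 3: descent.** Define

$$E_t=\frac1\gamma\sum_k\pi_ke_k^2+\sum_k\frac{\|\nabla_{\tilde w_k}\mathcal L\|^2}{\pi_k}+\|\nabla_\omega\mathcal L\|^2,$$

evaluated at $\theta_t$. By Lemma 8 and (11), $\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\eta\gamma E_t+\eta^2\Lambda_2$. The initial loss is the entropy of $\pi$, which is at most $\log c$. Thus

$$\eta\gamma\sum_tE_t\le2\log c,\qquad\eta\gamma\sum_t\sqrt{E_t}\le\sqrt{2S\log c}.\tag{13}$$

It follows that $\|\omega_t\|_\infty\le\log c+\sqrt{2S\log c}+1\le S$ for $t\le\min\{\tau,T\}$. Together with Step 2, this gives $\tau>T$ and proves the second claim of the theorem.

**Step 4: from stationarity to the gap.** Let $Y_t=\langle\nabla_W\mathcal L(\theta_t),W_t\rangle$. By convexity in $W$ and Cauchy–Schwarz,

$$\mathrm{Gap}(\theta_t)\le\max\{Y_t,0\}+D\|\nabla_W\mathcal L\|_1\le\max\{Y_t,0\}+D\sqrt{dE_t}.\tag{14}$$

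Let $N_t=\sum_k\pi_k(\gamma b_k^2+\|\tilde w_k\|^2)$. Then $N_0\le\log^2c$ and $N_{t+1}\le N_t-2\eta\gamma Y_t+\eta^2\Lambda_2$. Hence the average of $Y_t$ over $t<T$ is at most $(\log^2c)/S$.

By (11) and (13), $\sqrt{N_t}\le\log c+\sqrt{2S\log c}+1\le2\sqrt{S\log c}$. Therefore $|Y_t|\le\sqrt{E_tN_t}\le2\sqrt{SE_t\log c}$.

By (13), the average of $E_t$ is at most $2(\log c)/S$. So some $t<T$ satisfies

$$Y_t+S^{3/4}E_t\le\chi:=\frac{\log^2c}S+\frac{2\log c}{S^{1/4}} .$$

At this time $Y_t\le\chi$ and $S^{3/4}E_t\le\chi+2\sqrt{SE_t\log c}$. The second inequality implies $E_t\le2\chi S^{-3/4}+4S^{-1/2}\log c$. For $S$ large enough, (14) is at most $\epsilon$. ∎

## D Tightness of the dependence on the batch size

This section proves Proposition 5.

Let $x=(j,\xi)$, where $j\sim\pi$ follows Zipf's law and $\xi$ is an independent uniform sign. With probability $1/2$ the label is $j$, and otherwise it is a new draw from $\pi$. Assumption 2 holds with $\nu=1/2$ and $\mathcal X_0$ the whole input space.

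Take $d=2$, no momentum, no weight decay, and $P_{t,k}=\mathrm{Diag}(0,\eta)$. The biases stay at zero, and the scalar weights $\tilde w_k$ always sum to zero. Set

$$\eta=\min\{\sqrt B,c\},\qquad\sigma=\log^{-3}c,\qquad T=\lceil(c/\eta)\log^6c\rceil .$$

The target is $w_k^*=\log\pi_k-\frac1c\sum_j\log\pi_j$, which satisfies $|w_k^*|\le\log c$. At step $t<T$ the body chooses

$$h_t(j,\xi)=\sigma\xi+\frac{2u_{t,j}}{\eta\pi_j},\qquad u_{t,k}=\frac{t+1}Tw_k^*-\tilde w_{t,k},$$

clipped to $[-1,1]$. We show by induction that $|u_{t,k}|\le\eta\sigma\pi_k/2$ and $|\tilde w_{t,k}|\le\log c+1$. Both hold at $t=0$, because $|w_k^*|/T=o(\eta\sigma\pi_k)$.

Assume they hold at time $t$. Then $|h_t|\le2\sigma$, so the clipping is inactive. Since $\sum_ku_{t,k}=0$,

$$\mathbb Eh_t=0,\qquad\eta\,\mathbb E\big[h_t\mathbf 1[y=k]\big]=u_{t,k},\qquad\Sigma_t\succeq\sigma^2I .$$

The step therefore satisfies (B) with $\rho=1$. The logits are $O(\sigma\log c)$, so $p_k(x)=(1+O(\sigma\log c))/c$. We apply Bernstein's inequality to the batch average of $h_t\mathbf 1[y=k]$, and Hoeffding's inequality to the batch average of $h_t$. With probability $1-o(1)$, over all $t$ and $k$,

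$$\Big|\tilde w_{t+1,k}-\frac{t+1}Tw^*_k\Big|\le C\eta\sigma\Big(\sqrt{\frac{\pi_k\log c}B}+\frac{\sigma\log c}c\Big).$$

The right side is both $o(\eta\sigma\pi_k)$ and $o(1)$, uniformly in $k$. This completes the induction.

Finally, the body sets $h_T\equiv1$. The logits are then within $o(1)$ of $w^*$, so the loss is within $o(1)$ of the entropy of $\pi$. No head does better with constant features, and hence $\mathrm{Gap}(\theta_T)=o(1)$. ∎
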